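# Computing Minimum-Volume Enclosing Axis-Aligned Ellipsoids and Linear-Size Core Sets in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal S$ be a set of $m$ points that affinely spans $\mathbb R^n$, and let $\epsilon\in(0,1]$. We give a randomized algorithm that encloses $\mathcal S$ in an axis-aligned ellipsoid of at most $1+\epsilon$ times the minimum volume. Its output is always correct, and it uses $O(mn\,\epsilon^{-1/2}\log^{3/2}n\,\log^{1/2}m)$ operations in expectation. With a slightly larger logarithmic factor, it also returns a core set of at most $24(n+1)$ points, whatever the value of $\epsilon$. The corresponding bounds of Kumar and Yıldırım are $O(mn^5/\epsilon)$ operations and $O(n^4/\epsilon)$ points. For fixed $\epsilon$, our running time is optimal up to logarithmic factors. The core set size is optimal up to a constant factor for every $\epsilon$.

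**Keywords** Axis-aligned ellipsoids · Core sets · Nearly linear time · Variance reduction

## 1 Introduction

An axis-aligned ellipsoid in $\mathbb R^n$ is described by $2n$ numbers, and membership in it can be tested in $O(n)$ operations. Unlike a ball, it adapts to the scale of each coordinate. These properties make it a useful bounding region in collision detection [1], and it has also been proposed as a description of data in machine learning [2]. In the latter setting $n$ is large, so the dependence of an algorithm on the dimension matters as much as its dependence on the number of points.

Let $\mathcal S=\{x^1,\dots,x^m\}\subset\mathbb R^n$, and let $\mathcal E^*$ be its minimum-volume enclosing axis-aligned ellipsoid (MVAE). For $\epsilon\in(0,1]$, a *$(1+\epsilon)$-approximation* is an axis-aligned ellipsoid $\mathcal E$ with
$$\mathcal S\subseteq\mathcal E,\qquad \operatorname{Vol}\mathcal E\le(1+\epsilon)\operatorname{Vol}\mathcal E^*.$$
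An accompanying *core set* is a subset $\mathcal X\subseteq\mathcal S$ such that $\operatorname{Vol}\mathcal E\le(1+\epsilon)\operatorname{Vol}\mathcal E'$ for every axis-aligned ellipsoid $\mathcal E'\supseteq\mathcal X$.

Kumar and Yıldırım [2] compute a $(1+\epsilon)$-approximation in $O(mn^5/\epsilon)$ operations, together with a core set of size $O(n^4/\epsilon)$. Cong and Liu [3] sharpened these results with a better step size and added away steps. Both are Frank–Wolfe methods, which spend a full pass over the data on each point that they add.

Later work on related problems gives further benchmarks. We write $\tilde O$ to suppress logarithmic factors. If the center is prescribed, the problem becomes packing proportional fairness, which Criado, Martínez-Rubio and Pokutta [4] solve in $\tilde O(mn^2/\epsilon)$ operations. Cutting-plane methods [5] lead to $\tilde O(mn^2)$ operations. Linear programs with $m$ inequalities and $O(n)$ variables can be solved in $\tilde O(mn+n^{5/2})$ operations [6], or in $\tilde O(m^{\omega+o(1)})$ operations [7], where $\omega$ is the exponent of matrix multiplication. The MVAE problem is not a linear program, but its $m$ containment constraints can be linearized, so we count these bounds as benchmarks too. Finally, core sets of size $O(n)$ are known to exist [2], but extracting one by Carathéodory's theorem involves dense linear algebra in dimension $\Theta(n)$; see [8].

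In this paper, we compute a $(1+\epsilon)$-approximation in an expected number of
$$O\big(mn\,\epsilon^{-1/2}\log^{3/2}n\,\log^{1/2}m\big)\tag{1}$$
operations (Theorem 5.1). We also compute a core set of at most $24(n+1)$ points in an expected number of
$$O\big(mn\,\epsilon^{-1/2}\log^{2}(n/\epsilon)\,\log^{1/2}m\big)\tag{2}$$
operations (Theorem 5.2). Neither algorithm solves a linear system or uses fast matrix multiplication.

To our knowledge, these are the first bounds for this problem that are nearly linear in the input size, for fixed $\epsilon$, over the whole range $m>n$. For fixed $\epsilon$, they improve by a power of $n$ on the bounds from [2, 4, 5]. With the known estimates of $\omega$, they also improve by a power of $n$ on both linear programming benchmarks whenever $m\le n^{3/2-\Omega(1)}$. The methods of [5–7] remain preferable when $\epsilon$ is very small. Unlike the algorithm of [2], ours is randomized, and its bound contains a factor $\log^{1/2}m$.

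The proof has three parts. First, we reduce the problem to a short sequence of regularized matrix games whose rows have $\ell_1$-norm $O(n)$. The reduction is a proximal Gauss–Newton scheme [9] restricted to a box, in the spirit of [10]. We show that each game removes an $\Omega(1/\log n)$ fraction of the error, even though the center moves and the axes may be wrong by polynomial factors.

Second, we solve each game by an extragradient method [11, 12] with $O(m)$ expected operations per iteration. Entry sampling, sampling from a difference of iterates, and the local-norm analysis come from Carmon, Jin, Sidford and Tian [13, 14], the closest work on this step. A randomly refreshed reference point that enters the potential is used by Alacaoglu and Malitsky [15], and optimistically biased estimates go back to bandit algorithms [16]. The ingredient we add is to average the iterate with the reference point one coordinate at a time, at a rate matching that coordinate's current contribution to the variance. On our games, this saves a factor $\sqrt n$ over the worst-case bounds of [13, 14].

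Third, we make the dual solution sparse by solving logarithmically many further games with multiplicatively updated penalties. This step adapts Clarkson's reweighting and sampling arguments [17, 18]. Sparsification by repeated approximate optimization appears, in another setting, in [19].

Section 2 gives the formulation that we use. Section 3 introduces the local problem, and Sect. 4 solves it. Section 5 contains the main algorithm, its analysis and the core set construction. Section 6 concludes the paper.

## 2 Optimization Formulation

We count operations on real numbers at unit cost. These include square roots, logarithms, exponentials, and uniform random draws from $[0,1]$ or from a finite range. The Euclidean norm is $\|\cdot\|$, the vector of all ones is $e$, the $j$th unit vector is $e^j$, and $\Delta$ is the unit simplex in $\mathbb R^m$. We take $n\ge2$ and make the same assumption as [2].

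**Assumption 2.1** The points of $\mathcal S$ affinely span $\mathbb R^n$.

In particular $m>n$, and $\mathcal E^*$ exists [2, Lemma 2.1]. Translating and scaling the coordinates preserves axis-alignment and ratios of volumes. After $O(mn)$ operations, we may therefore assume that the bounding box of $\mathcal S$ is $[0,1]^n$.

If an axis-aligned ellipsoid $\mathcal E$ has semi-axes $\sqrt n\,s_1,\dots,\sqrt n\,s_n$, put $V(\mathcal E):=\sum_j\log s_j^2$. This equals $2\log\operatorname{Vol}\mathcal E$ up to an additive constant depending only on $n$.

A *pair* $(c,s)$ consists of a center $c\in\mathbb R^n$ and a positive vector $s\in\mathbb R^n$. For a pair, define
$$y^i_j:=\frac{x^i_j-c_j}{s_j},\qquad Q:=\max_i\|y^i\|^2,$$
$$f_i(c,s):=\sum_{j=1}^n\big((y^i_j)^2-1+\log s_j^2\big),\qquad F(c,s):=\max_i f_i(c,s).$$
The ellipsoid
$$\mathcal E(c,s):=\Big\{x:\ \sum_j (x_j-c_j)^2/s_j^2\le Q\Big\}$$
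contains $\mathcal S$. For $\sigma\in\Delta$, let $\operatorname{var}_j(\sigma)$ be the variance of $x^i_j$ when $i$ has distribution $\sigma$, and put $G(\sigma):=\sum_j\log\operatorname{var}_j(\sigma)$. Up to normalization, $G$ is the dual objective of [2].

**Lemma 2.1**

(i) *Every pair satisfies $V(\mathcal E(c,s))\le F(c,s)$.*

(ii) *If an axis-aligned ellipsoid $\mathcal E'$ contains every $x^i$ with $\sigma_i>0$, then $G(\sigma)\le V(\mathcal E')$.*

(iii) *The minimum $F^*$ of $F$ equals $V(\mathcal E^*)$ and is attained at a pair $(c^*,s^*)$ with $(s_j^*)^2\ge1/(4n)$ for all $j$. Moreover, $F^*\ge-n\log(4n)$.*

*Proof* We have $V(\mathcal E(c,s))-F(c,s)=n\log(Q/n)-(Q-n)\le0$, which is (i).

For (ii), let $\mathcal E'$ have center $c$ and semi-axes $\sqrt n\,s_j$. Then
$$\sum_j\operatorname{var}_j(\sigma)/s_j^2\le\sum_i\sigma_i\|y^i\|^2\le n,$$
and the claim follows from $\log x\le x-1$.

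For (iii), let $\mathcal E^*$ have center $c^*$ and semi-axes $\sqrt n\,s_j^*$. This pair has $Q\le n$, so $F(c^*,s^*)\le V(\mathcal E^*)$. By (i), $F\ge V(\mathcal E^*)$ everywhere. Each semi-axis is at least $1/2$, because the bounding box of $\mathcal S$ is $[0,1]^n$. □

Call a pair *regular* if $s\le e$ and $Q\le2n$.

**Lemma 2.2** *Any pair can be made regular in $O(mn)$ operations without increasing $F$.*

*Proof* First project $c$ onto $[0,1]^n$, which increases no $|y^i_j|$. Next, recompute $Q$ and multiply $s$ by $\sqrt{Q/n}$. This changes $F$ by $n-Q+n\log(Q/n)\le0$, and the new value of $Q$ is $n$.

Finally, replace each $s_j$ by $\min\{s_j,1\}$. For $|a|\le1$, the function $a^2/t^2+\log t^2$ is nondecreasing on $t\ge1$, so $F$ does not increase. Each modified coordinate contributes at most $1$ to $\|y^i\|^2$, so $Q\le2n$. □

## 3 Local Volume Approximation

Fix a regular pair $(c,s)$ and write $F=F(c,s)$. Put
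$$d:=2n,\qquad L:=5n,\qquad H:=[-\tfrac12,\tfrac12]^d.$$
Let $b_i:=f_i(c,s)$, and let $A\in\mathbb R^{m\times d}$ have rows
$$a^i:=\big((y^i_1)^2-1,\dots,(y^i_n)^2-1,\ y^i_1,\dots,y^i_n\big).$$
Since $Q\le2n$,
$$\|a^i\|_1\le 3n+\sqrt2\,n\le L,\qquad F-2n\le b_i\le F.\tag{3}$$
The local problem is described by the functions
$$M_\rho(h):=\max_i\,(b+Ah)_i+\rho\|h\|^2,\qquad \psi(\sigma):=\min_{h\in H}\big\{\sigma^T(b+Ah)+2\|h\|^2\big\}.\tag{4}$$
We will repeatedly use the inequality
$$x-\log(1+x)\le x^2\qquad(|x|\le\tfrac12).\tag{5}$$

The first lemma turns a point of $H$ into a new pair.

**Lemma 3.1** *For $h=(\alpha,\beta)\in H$ with $\alpha,\beta\in\mathbb R^n$, let*
$$c_j^+:=c_j-\frac{s_j\beta_j}{2(1+\alpha_j)},\qquad s_j^+:=\frac{s_j}{\sqrt{1+\alpha_j}}.\tag{6}$$
*Then $F(c^+,s^+)\le M_1(h)$.*

*Proof* Expanding the squares gives
$$f_i(c^+,s^+)=(b+Ah)_i+\sum_j\Big(\alpha_j-\log(1+\alpha_j)+\frac{\beta_j^2}{4(1+\alpha_j)}\Big).$$
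By (5), the sum is at most $\|h\|^2$. □

The next lemma shows that the box $H$ always allows substantial progress. Let
$$\Lambda:=2+2\log(4n),\qquad \tau:=\frac1{8\Lambda}.$$

**Lemma 3.2** *For every $\sigma\in\Delta$,*
$$\psi(\sigma)\le\min_{h\in H}M_2(h)\le(1-\tau)F+\tau F^*.$$

*Proof* The first inequality is immediate from (4). For the second, fix $j$ and put
$$\gamma:=\frac{c_j^*-c_j}{s_j},\qquad t^*:=\Big(\frac{s_j}{s_j^*}\Big)^2\le4n,\qquad t:=\min\Big\{t^*,\frac{\Lambda}{1+\gamma^2}\Big\}.$$
With $y=y^i_j$, the $j$th term of $f_i(c^*,s^*)-b_i$ is $t^*(y-\gamma)^2-y^2-\log t^*$. Since $t\le t^*$, it is at least
$$u_j(y^2-1)+u_{n+j}\,y+B,$$
where
$$u_j:=t-1,\qquad u_{n+j}:=-2t\gamma,\qquad B:=t\gamma^2+t-1-\log t^*.$$
Both $|u_j|$ and $|u_{n+j}|$ are at most $\Lambda$. We claim that $B\ge(u_j^2+u_{n+j}^2)/(4\Lambda)$.

If $t=t^*$, the claim follows from $t\le\Lambda$, which gives
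$$t\gamma^2\ge\frac{u_{n+j}^2}{4\Lambda},\qquad t-1-\log t=\int_1^t\frac{x-1}{x}\,dx\ge\frac{(t-1)^2}{2\Lambda}.$$
Otherwise $t(1+\gamma^2)=\Lambda$. Then $B\ge\Lambda-1-\log(4n)=\Lambda/2$, while $u_j^2+u_{n+j}^2\le2\Lambda^2$. This proves the claim.

Summing over $j$, we obtain $f_i(c^*,s^*)-b_i\ge(Au)_i+2\tau\|u\|^2$. The point $h:=\tau u$ lies in $H$, and for every $i$,
$$(b+Ah)_i+2\|h\|^2\le(1-\tau)b_i+\tau f_i(c^*,s^*)\le(1-\tau)F+\tau F^*.\qquad\square$$

Our stopping criterion uses the quantity $\ell(\sigma):=F-\psi(\sigma)$. With $v=A^T\sigma$,
$$\ell(\sigma)=(F-\sigma^Tb)+\max_{h\in H}\{-v^Th-2\|h\|^2\},\qquad \sigma^Tb=\sum_{j=1}^n(v_j+\log s_j^2).\tag{7}$$
Both terms of $\ell(\sigma)$ are nonnegative. Moreover, $\ell(\sigma)$ depends on $\sigma$ only through $A^T\sigma$ and can be evaluated in $O(mn)$ operations.

**Lemma 3.3** *If $\ell(\sigma)\le\epsilon/128$, then $\mathcal E(c,s)$ is a $(1+\epsilon)$-approximation and $\{x^i:\sigma_i>0\}$ is a core set.*

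*Proof* If some $|v_j|>2$, one of the choices $h=\pm e^j/2$ in (7) gives $\ell(\sigma)>1/2$. Hence $-v/4\in H$, and
$$\ell(\sigma)=(F-\sigma^Tb)+\|v\|^2/8.$$
In particular, $\|v\|\le1/4$. Since $\operatorname{var}_j(\sigma)=s_j^2(1+v_j-v_{n+j}^2)$, relations (5) and (7) give
$$\sigma^Tb-G(\sigma)\le\sum_{j=1}^n\big(v_{n+j}^2+(v_j-v_{n+j}^2)^2\big)\le2\|v\|^2.$$
Thus $F-G(\sigma)\le16\,\ell(\sigma)\le\epsilon/8$.

By Lemma 2.1, every axis-aligned $\mathcal E'$ containing $\{x^i:\sigma_i>0\}$ satisfies
$$\operatorname{Vol}\mathcal E(c,s)\le\exp(\epsilon/16)\operatorname{Vol}\mathcal E'\le(1+\epsilon)\operatorname{Vol}\mathcal E'.$$
This applies in particular to $\mathcal E'=\mathcal E^*$. □

## 4 Solution of the Local Problem

In this section, $A=(a_{ij})\in\mathbb R^{m\times d}$ is any matrix whose rows have $\ell_1$-norm at most $L$, and $b\in\mathbb R^m$ is arbitrary. The functions $M_\rho$ and $\psi$ are defined by (4). Given $\kappa\in(0,1]$ and $\delta>0$, we put $\rho:=2-\kappa$ and seek $\bar z\in H$ and $\bar p\in\Delta$ with $\mathbb E[M_\rho(\bar z)-\psi(\bar p)]\le\delta$.

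Let $P_i$ be the distribution on $\{1,\dots,d\}$ with $P_{ij}=|a_{ij}|/\|a^i\|_1$, taken to be uniform if $a^i=0$. Let $\hat a_{ij}:=\|a^i\|_1\operatorname{sgn}a_{ij}$. Then $P_{ij}\hat a_{ij}=a_{ij}$ and $|\hat a_{ij}|\le L$.

The algorithm keeps an iterate $(z,p)$ and a reference point $(w,q)$, both in $H\times\Delta$. It maintains the products $Aw$ and $A^Tq$ exactly. It uses step sizes $\eta,\theta$ and three operations.

- For $p'\in\Delta$, the estimate $\operatorname{est}(p')$ equals $A^Tq$ if $p'=q$. Otherwise, draw $d$ independent pairs $(i_l,j_l)$, where $i_l=i$ with probability proportional to $|p'_i-q_i|$ and $j_l\sim P_{i_l}$. Then set
$$\operatorname{est}(p'):=A^Tq+\frac{\|p'-q\|_1}{d}\sum_{l=1}^d\operatorname{sgn}(p'_{i_l}-q_{i_l})\,\hat a_{i_lj_l}\,e^{j_l}.$$
- The point $\operatorname{prox}(g)$ minimizes $g^Th+\rho\|h\|^2+\|h-z\|^2/(2\eta)$ over $h\in H$. It is the coordinatewise projection of $(z-\eta g)/(1+2\rho\eta)$ onto $H$.
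- To *average coordinate $j$* is to replace both $z_j$ and $w_j$ by $(z_j+w_j)/2$.

Directly from the definition,
$$\mathbb E\operatorname{est}(p')=A^Tp',\qquad \mathbb E\|\operatorname{est}(p')-A^Tp'\|^2\le\frac{L^2}{d}\|p'-q\|_1^2,\qquad \|\operatorname{est}(p')\|_1\le3L.\tag{8}$$
Below, the symbol $\propto$ means that the vector is normalized to lie in $\Delta$. Every draw uses fresh randomness.

**Algorithm 4.1** Sampling algorithm for the local problem

Step 0. Input: $A$, $b$, $\kappa\in(0,1]$, $\delta>0$.

Step 1. $T\leftarrow\lceil17L\sqrt{(\log m)/(\kappa\delta)}\,\rceil$; $\eta\leftarrow2/(\kappa T)$; $\theta\leftarrow1/(48\eta L^2)$; $z,w\leftarrow0$; $p,q\leftarrow e/m$.

Step 2. Perform Steps 3–8 a total of $T$ times.

Step 3. $g\leftarrow\operatorname{est}(p)$; $\hat z\leftarrow\operatorname{prox}(g)$.

Step 4. For each $i$, draw $j\sim P_i$ and set $\xi_i\leftarrow\hat a_{ij}(\hat z_j-w_j)$. Let $\pi_i\propto p_i\exp(\theta(b+Aw)_i)$ and $p_i^+\propto\pi_i/(1-\theta\xi_i)$.

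Step 5. $g^+\leftarrow\operatorname{est}(p^+)$; $z^+\leftarrow\operatorname{prox}(g^+)$; then $(z,p)\leftarrow(z^+,p^+)$.

Step 6. Draw $i\sim\pi$ and $j\sim P_i$, and average coordinate $j$.

Step 7. Average every coordinate $j$ with $|z_j-w_j|>\eta L$.

Step 8. With probability $1/d$, replace both $p$ and $q$ by the point of $\Delta$ proportional to $(\sqrt{p_iq_i})_i$.

Step 9. Return the mean $\bar z$ of the $T$ points $\hat z$ and the mean $\bar p$ of the $T$ points $p^+$.

Step 4 reads only one entry of each row. Step 6 compensates for the resulting variance, and Step 8 compensates for the variance of $\operatorname{est}$. Step 7 keeps the multiplicative update bounded, as the first lemma shows.

**Lemma 4.1** *In every iteration, $|\theta\xi_i|\le1/2$ for all $i$. The algorithm uses $O(mn+mT)$ operations in expectation.*

*Proof* By (8), the points $\hat z$ and $z^+$ lie within $\ell_1$-distance
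$$\eta(3L+2\rho\|z\|_1)\le\eta(3L+2d)\le4\eta L$$
of $z$. Step 7 ensures that $\|z-w\|_\infty\le\eta L$ at the start of each iteration. Hence $|\theta\xi_i|\le5\theta\eta L^2\le1/2$.

The alias method [20] samples from a finite distribution in constant time after linear preprocessing. The distributions $P_i$ and the initial products are thus prepared in $O(mn)$ operations. Since $d\le2m$, Steps 3–6 take $O(m)$ operations. This includes updating $Aw$, which requires one column of $A$.

Step 7 takes $O(d)$ operations, plus $O(m)$ for each averaged coordinate. The quantity $\|z-w\|_1$ starts at zero, grows by at most $4\eta L$ per iteration, and drops by more than $\eta L$ with each averaging in Step 7. There are therefore at most $4T$ such averagings in total. Finally, Step 8 recomputes $A^Tq$, at cost $O(md)$, with probability $1/d$. □

For $h\in H$ and $i\in\{1,\dots,m\}$, define the nonnegative potential
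$$\Phi(h,i):=\frac{\|z-h\|^2+\|w-h\|^2}{2\eta}-\frac{\log(p_iq_i)}{\theta}.$$
Consider one iteration. The symbols $z,w,p,q,\Phi$ refer to its start, and $\Phi'$ is the potential at its end. Put
$$r:=b+A\hat z,\qquad \tilde r_i:=(b+Aw)_i-\frac{\log(1-\theta\xi_i)}{\theta},\qquad \zeta:=g^+-A^Tp^+.$$

**Lemma 4.2** *There is a random variable $R$ with $\mathbb E[R+\frac\eta4\|\zeta\|^2]\le0$ such that, simultaneously for all $h\in H$ and all $i$,*
$$r_i+\rho\|\hat z\|^2-(p^+)^T(b+Ah)-\rho\|h\|^2\le\Phi(h,i)-\Phi'(h,i)+(r_i-\tilde r_i)+\zeta^Th+R.\tag{9}$$

*Proof* We first derive (9). The optimality of $z^+$ and of $\hat z$, together with strong convexity, gives
$$(g^+)^T(z^+-h)+\rho\|z^+\|^2-\rho\|h\|^2\le\frac{\|z-h\|^2-\|z^+-h\|^2-\|z^+-z\|^2}{2\eta},$$
$$g^T(\hat z-z^+)+\rho\|\hat z\|^2-\rho\|z^+\|^2\le\frac{\|z^+-z\|^2-\|\hat z-z^+\|^2}{2\eta}.$$
Add these and use $(g^+-g)^T(\hat z-z^+)\le\frac\eta2\|g^+-g\|^2+\frac1{2\eta}\|\hat z-z^+\|^2$ to obtain
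$$(g^+)^T(\hat z-h)+\rho\|\hat z\|^2-\rho\|h\|^2\le\frac{\|z-h\|^2-\|z^+-h\|^2}{2\eta}+\frac\eta2\|g^+-g\|^2.\tag{10}$$
Since $p_i^+\propto p_i\exp(\theta\tilde r_i)$, Pinsker's inequality gives
$$\tilde r_i-(p^+)^T\tilde r=\frac1\theta\Big(\log\frac{p_i^+}{p_i}-\sum_lp_l^+\log\frac{p_l^+}{p_l}\Big)\le\frac1\theta\log\frac{p_i^+}{p_i}-\frac{\|p^+-p\|_1^2}{2\theta}.\tag{11}$$

Let $D$ be the decrease of the potential in Steps 6–8. Averaging a coordinate whose two values differ by $x$ decreases the potential by exactly $x^2/(4\eta)$. The replacement in Step 8 decreases it by $-(\log B^2)/\theta$, where $B:=\sum_l\sqrt{p_l^+q_l}$. Hence $D$ does not depend on $h$ or $i$. Adding (10) and (11) now yields (9) with
$$R:=(p^+)^T(\tilde r-r)-\zeta^T\hat z+\frac\eta2\|g^+-g\|^2-\frac{\|p^+-p\|_1^2}{2\theta}-D.$$

We next bound the expectation. Let $\nu_j:=\sum_i\pi_iP_{ij}$, the probability that Step 6 selects $j$, and put
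$$X:=\mathbb E\|p^+-p\|_1^2,\qquad Y:=\frac1d\,\mathbb E\|p^+-q\|_1^2,\qquad W:=\mathbb E\sum_j\nu_j(z_j^+-w_j)^2.$$
By the Cauchy–Schwarz inequality, $\|p^+-q\|_1^2\le(2-2B)(2+2B)\le-4\log B^2$. Therefore
$$\mathbb E D\ge\frac W{4\eta}+\frac Y{4\theta}.\tag{12}$$
By (8), we have $\mathbb E\,\zeta^T\hat z=0$, $\mathbb E\|\zeta\|^2\le L^2Y$ and $\mathbb E\|g-A^Tp\|^2\le2L^2(X+Y)$. Also, $\|A^T(p^+-p)\|\le L\|p^+-p\|_1$. It follows that
$$\mathbb E\|g^+-g\|^2\le9L^2(X+Y).\tag{13}$$

It remains to bound the first term of $R$. Condition on the history through Step 3, which determines $\pi$ and $\hat z$. The conditional mean of $\xi$ is $\bar\xi:=A(\hat z-w)$. The conditional mean $S$ of $\sum_i\pi_i\xi_i^2$ satisfies
$$S\le L^2\sum_j\nu_j(\hat z_j-w_j)^2.$$
By (5), $\tilde r_i-r_i\le\xi_i-\bar\xi_i+\theta\xi_i^2$.

Write $p_i^+=\pi_i\mu_i/Z$, where $\mu_i:=1/(1-\theta\xi_i)\in[2/3,2]$ and $Z:=\sum_i\pi_i\mu_i$. Then $p_i^+\le3\pi_i$, and
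$$\sum_i\frac{(p_i^+-\pi_i)^2}{\pi_i}=\sum_i\frac{\pi_i(\mu_i-Z)^2}{Z^2}\le\sum_i\frac{\pi_i(\mu_i-1)^2}{Z^2}\le9\theta^2\sum_i\pi_i\xi_i^2.$$
We can now bound three conditional means. That of $\pi^T(\xi-\bar\xi)$ is zero. That of $(p^+-\pi)^T(\xi-\bar\xi)$ is at most $3\theta S$, by Cauchy–Schwarz. That of $\theta\sum_ip_i^+\xi_i^2$ is also at most $3\theta S$. Removing the conditioning, and using $\|\hat z-z^+\|\le\eta\|g^+-g\|$ and (13), we get
$$\mathbb E\,(p^+)^T(\tilde r-r)\le6\theta\,\mathbb ES\le12\theta L^2\big(W+9\eta^2L^2(X+Y)\big).\tag{14}$$

Finally, combine (12)–(14) with $\theta\eta L^2=1/48$. The terms in $W$ cancel, and
$$\mathbb E\Big[R+\frac\eta4\|\zeta\|^2\Big]\le\frac{X+Y}{\theta}\Big(\frac{108}{48^2}+\frac{9}{96}+\frac1{192}-\frac14\Big)\le0.\qquad\square$$

**Lemma 4.3** *Algorithm 4.1 returns $\bar z\in H$ and $\bar p\in\Delta$ with*
$$\mathbb E\big[M_{2-\kappa}(\bar z)-\psi(\bar p)\big]\le\delta.$$
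*Its expected number of operations is $O\big(mn\,(1+\sqrt{(\log m)/(\kappa\delta)}\,)\big)$.*

*Proof* In this proof, $\sum$ denotes a sum over the $T$ iterations. The initial potential is $\|h\|^2/\eta+2(\log m)/\theta$, and
$$h^T\sum\zeta\le\frac{\|h\|^2}{\eta}+\frac\eta4\Big\|\sum\zeta\Big\|^2.$$
Sum (9) and use the convexity of $\|\cdot\|^2$. Move the term $2\|h\|^2/\eta=\kappa T\|h\|^2$ to the left, and maximize over $h$ and $i$. Since $\rho+\kappa=2$, this gives
$$T\big(M_\rho(\bar z)-\psi(\bar p)\big)\le\frac{2\log m}{\theta}+\max_i\sum(r_i-\tilde r_i)+\frac\eta4\Big\|\sum\zeta\Big\|^2+\sum R.$$
The vectors $\zeta$ are martingale differences, so $\mathbb E\|\sum\zeta\|^2=\sum\mathbb E\|\zeta\|^2$. By Lemma 4.2, the last two terms together have nonpositive expectation.

In each iteration, $\exp(\theta(r_i-\tilde r_i))=\exp(\theta\bar\xi_i)(1-\theta\xi_i)$. Given the history through Step 3, its mean is $\exp(\theta\bar\xi_i)(1-\theta\bar\xi_i)\le1$. Hence $\mathbb E\exp(\theta\sum(r_i-\tilde r_i))\le1$ for every $i$. Summing over $i$ and applying Jensen's inequality, we obtain
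$$\mathbb E\max_i\sum(r_i-\tilde r_i)\le\frac{\log m}{\theta}.$$
Consequently,
$$\mathbb E\big[M_\rho(\bar z)-\psi(\bar p)\big]\le\frac{3\log m}{\theta T}=\frac{288L^2\log m}{\kappa T^2}\le\delta.$$
The operation count follows from Lemma 4.1. □

## 5 Algorithm

The main algorithm solves a sequence of local problems with geometrically decreasing tolerances. It stops when the test of Lemma 3.3 succeeds.

**Algorithm 5.1** Enclosing ellipsoid algorithm

Step 0. Input: $\mathcal S$ with bounding box $[0,1]^n$, and $\epsilon\in(0,1]$.

Step 1. $c\leftarrow e/2$; $s\leftarrow e$; $k\leftarrow0$.

Step 2. $\epsilon_k\leftarrow(1-\tau/2)^k\,n\log(4n)$. Form $A$ and $b$ for $(c,s)$.

Step 3. Run Algorithm 4.1 with $\kappa=1$ and $\delta=\tau\epsilon_k/2$. Call its output $(h,\sigma)$.

Step 4. If $\ell(\sigma)\le\epsilon/128$, return $(c,s)$, $\sigma$ and $\mathcal E(c,s)$.

Step 5. Update $(c,s)$ by (6) and make it regular by Lemma 2.2. Set $k\leftarrow k+1$ and go to Step 2.

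### 5.1 Analysis of the Algorithm

For the analysis, let the iterations continue forever, whatever the outcome of Step 4. Let $F_k$ and $\ell_k$ be the values of $F(c,s)$ and $\ell(\sigma)$ in Step 4 of iteration $k$. All pairs in that step are regular, so these random variables are bounded.

**Lemma 5.1** *For every $k\ge0$, we have $\mathbb EF_k-F^*\le\epsilon_k$ and $\mathbb E\ell_k\le2\epsilon_k$.*

*Proof* Since $F_0\le0$, Lemma 2.1 gives $F_0-F^*\le\epsilon_0$. By Lemmas 3.1 and 4.3,
$$\mathbb EF_{k+1}\le\mathbb E[F_k-\ell_k]+\tau\epsilon_k/2.\tag{15}$$
Lemma 3.2 says that $\ell_k\ge\tau(F_k-F^*)$. By induction,
$$\mathbb EF_{k+1}-F^*\le(1-\tau)\epsilon_k+\tau\epsilon_k/2=\epsilon_{k+1}.$$
Since $F_{k+1}\ge F^*$, inequality (15) also gives $\mathbb E\ell_k\le\epsilon_k+\tau\epsilon_k/2\le2\epsilon_k$. □

We can now bound the overall complexity.

**Theorem 5.1** *Algorithm 5.1 terminates with probability one and returns a $(1+\epsilon)$-approximation to the MVAE of $\mathcal S$. Its expected number of operations is*
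$$O\big(mn\,\epsilon^{-1/2}\log^{3/2}n\,\log^{1/2}m\big).$$

*Proof* The output is correct by Lemma 3.3. By Lemma 4.3, the expected cost of iteration $k$, given the past, is
$$O\Big(mn\big(1+\sqrt{(\log m)/(\tau\epsilon_k)}\,\big)\Big).$$
Iteration $k\ge1$ is executed only if $\ell_{k-1}>\epsilon/128$. By Lemma 5.1 and Markov's inequality, this has probability at most $256\,\epsilon_{k-1}/\epsilon\le512\,\epsilon_k/\epsilon$.

The sequence $\epsilon_k$ is geometric with ratio $1-\tau/2$. Splitting each sum at the first $k$ with $\epsilon_k\le\epsilon$, we find
$$\sum_k\min\Big\{1,\frac{\epsilon_k}{\epsilon}\Big\}=O\Big(\frac{\log(n/\epsilon)}{\tau}\Big),\qquad \sum_k\min\Big\{1,\frac{\epsilon_k}{\epsilon}\Big\}\,\epsilon_k^{-1/2}=O\Big(\frac1{\tau\sqrt\epsilon}\Big).$$
The expected total cost is therefore
$$O\Big(mn\big(\tau^{-1}\log(n/\epsilon)+\tau^{-3/2}\sqrt{(\log m)/\epsilon}\,\big)\Big).$$
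Since $\tau^{-1}=\Theta(\log n)$ and $m>n$, the second term dominates. A finite expected cost implies termination with probability one. □

### 5.2 A Core Set of Linear Size

The vector $\sigma$ returned by Algorithm 5.1 has full support. We now keep the final pair $(c,s)$ fixed, together with its $A$, $b$, $F$ and $\ell$, and look for a sparse vector that passes the test of Lemma 3.3.

Each index carries a penalty. In each round, the penalties of a small sample are halved and all other penalties are doubled. Indices that are rarely sampled become so expensive that their weight can be removed.

**Algorithm 5.2** Core set algorithm

Step 0. Input: $\mathcal S$ with bounding box $[0,1]^n$, and $\epsilon\in(0,1]$.

Step 1. $\epsilon'\leftarrow\epsilon/(18\cdot128)$; $K\leftarrow3\lceil\log_2(7n/\epsilon')\rceil$; $N\leftarrow8(n+1)$; $\lambda^0\leftarrow\epsilon'e$.

Step 2. Run Algorithm 5.1 with tolerance $\epsilon/18$ to obtain $(c,s)$ and $\sigma^0$ with $\ell(\sigma^0)\le\epsilon'$.

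Step 3. For $k=0,\dots,K-1$, perform Steps 4–6.

Step 4. Draw $N$ independent indices with probabilities proportional to $\lambda_i^k\sigma_i^k$. Let $I_k$ be the set of indices drawn.

Step 5. $\lambda_i^{k+1}\leftarrow\lambda_i^k/2$ for $i\in I_k$; $\lambda_i^{k+1}\leftarrow2\lambda_i^k$ for $i\notin I_k$.

Step 6. Run Algorithm 4.1 on $A$ and $b-Fe-\lambda^{k+1}$, with $\kappa=1/K$ and $\delta=\epsilon'/K$. Set $\sigma^{k+1}\leftarrow\bar p$.

Step 7. Let $J$ consist of the index $1$ and all indices that lie in more than $K/3$ of the sets $I_k$. Obtain $\sigma$ from $\sigma^K$ by moving all weight outside $J$ to the index $1$.

Step 8. If $\ell(\sigma)\le\epsilon/128$, return $\mathcal E(c,s)$ and $\mathcal X=\{x^i:i\in J\}$. Otherwise go to Step 3.

The following lemma shows that most of the penalized weight could be moved onto the sample without changing $\ell$. The vector $\sigma'$ is used only in the analysis and is never computed. The second half of the proof is the sampling argument of [17, 18].

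**Lemma 5.2** *Let $\sigma\in\Delta$, and let $\lambda\in\mathbb R^m$ be positive. Let $I$ be the set of indices obtained in $N$ independent draws with probabilities proportional to $\lambda_i\sigma_i$. Then there is $\sigma'\in\Delta$, depending on $I$, such that*
$$A^T\sigma'=A^T\sigma,\qquad \lambda^T\sigma'=\lambda^T\sigma,\qquad \mathbb E\sum_{i\notin I}\lambda_i\sigma_i'\le\tfrac14\lambda^T\sigma.$$

*Proof* Put $u^i:=(a^i,1,\lambda_i)\in\mathbb R^{d+2}$. Let $\sigma'\ge0$ minimize $\sum_{i\notin I}\lambda_i\sigma'_i$ subject to $\sum_i\sigma_i'u^i=\sum_i\sigma_iu^i$. The feasible set is nonempty and compact. By linear programming duality, the minimum equals
$$\max\Big\{\sum_i\sigma_i\,v^Tu^i:\ v^Tu^i\le\lambda_i\ \text{for all }i,\quad v^Tu^i\le0\ \text{for }i\in I\Big\}.$$
Let $v(I)$ be the unique maximizer of least norm, and say that $i$ *violates* $I$ if $v(I)^Tu^i>0$. The maximum is at most the sum of $\lambda_i\sigma_i$ over the violators. It therefore suffices to show that one further independent draw violates $I$ with probability at most $1/4$.

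Let $I^+$ be the set given by all $N+1$ draws. Call $v$ *better* than $v(I^+)$ if it has a larger objective value, or the same value and a smaller norm. The better vectors that satisfy $v^Tu^i\le\lambda_i$ for all $i$ form a convex set $C$.

The set $C$ and the $N+1$ halfspaces $\{v:v^Tu^i\le0\}$ of the draws have no common point. By Helly's theorem, some subfamily of at most $d+3$ of these sets has no common point. This subfamily includes $C$, because all the halfspaces contain $0$. It thus involves at most $d+2$ draws, and deleting any other single draw leaves $v(I^+)$ unchanged.

Hence at most $d+2$ of the draws violate the set formed by the remaining $N$. By symmetry, the last draw does so with probability at most $(d+2)/(N+1)<1/4$. □

**Theorem 5.2** *Algorithm 5.2 terminates with probability one. It returns a $(1+\epsilon)$-approximation to the MVAE of $\mathcal S$ and a core set $\mathcal X$ with*
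$$|\mathcal X|\le24(n+1).$$
*Its expected number of operations is $O\big(mn\,\epsilon^{-1/2}\log^2(n/\epsilon)\log^{1/2}m\big)$.*

*Proof* The output is correct by Lemma 3.3. The sets $I_k$ have total size at most $KN$, so fewer than $3N$ indices lie in more than $K/3$ of them. Hence $|J|\le3N=24(n+1)$.

We show that each execution of Steps 3–8 succeeds with probability at least $1/2$. Condition on the output of Step 2, and put
$$U_k:=\ell(\sigma^k)+(\lambda^k)^T\sigma^k\ge0.$$
Then $U_0\le2\epsilon'$.

Fix $k$. Let $\tilde M_\rho$ and $\tilde\psi$ be the functions (4) for the vector $\tilde b:=b-Fe-\lambda^{k+1}\le0$. For every $p\in\Delta$,
$$-\tilde\psi(p)=\ell(p)+(\lambda^{k+1})^Tp\ge0.$$
In particular, $U_{k+1}=-\tilde\psi(\sigma^{k+1})$.

Apply Lemma 5.2 to $\sigma^k$, $\lambda^k$ and $I_k$. The resulting $\sigma'$ satisfies $\ell(\sigma')=\ell(\sigma^k)$ by (7). By Step 5,
$$(\lambda^{k+1})^T\sigma'\le\tfrac12(\lambda^k)^T\sigma^k+2\sum_{i\notin I_k}\lambda_i^k\sigma_i'.$$
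Taking expectations, we obtain
$$\mathbb E[-\tilde\psi(\sigma')]\le\mathbb EU_k.\tag{16}$$

Let $\mu:=1-\kappa/2$, so that $1/\mu\le1+\kappa$. Since $\tilde b\le0$, every $z\in H$ satisfies
$$\mu\tilde M_{2-\kappa}(z)\ge(\sigma')^T\big(\tilde b+A(\mu z)\big)+2\|\mu z\|^2\ge\tilde\psi(\sigma').$$
As $\tilde\psi(\sigma')\le0$, it follows that $\tilde M_{2-\kappa}(z)\ge(1+\kappa)\tilde\psi(\sigma')$. Apply this to the point $\bar z$ computed in Step 6. Together with Lemma 4.3 and (16), it gives
$$\mathbb EU_{k+1}\le-\mathbb E\tilde M_{2-\kappa}(\bar z)+\delta\le\Big(1+\frac1K\Big)\mathbb EU_k+\frac{\epsilon'}K.$$
Therefore $\mathbb EU_K\le3(2\epsilon'+\epsilon')=9\epsilon'$. By Markov's inequality, $U_K\le18\epsilon'=\epsilon/128$ with probability at least $1/2$.

An index $i\notin J$ has its penalty halved at most $K/3$ times and doubled in all other rounds. Thus $\lambda_i^K\ge2^{K/3}\epsilon'\ge7n$. By (3), any two entries of $b+Ah$ differ by at most $2n+L=7n$ when $h\in H$. The vector $\sigma$ of Step 7 therefore satisfies
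$$\ell(\sigma)\le\ell(\sigma^K)+7n\sum_{i\notin J}\sigma_i^K\le U_K.$$
This proves the claimed success probability.

One execution makes $K=O(\log(n/\epsilon))$ calls to Algorithm 4.1, each of expected cost $O(mnK\sqrt{(\log m)/\epsilon})$. These calls dominate the other work in Steps 3–8. The expected number of executions is at most two. By Theorem 5.1, the cost of Step 2 is also within the stated bound. □

### 5.3 Tightness of the Bounds

An algorithm that always returns an enclosing ellipsoid must read all $mn$ input coordinates, since an unread coordinate could be arbitrarily large. For fixed $\epsilon$, the bounds (1) and (2) are therefore optimal up to their logarithmic factors. The following example shows that the core set size in Theorem 5.2 is optimal up to a constant factor.

**Example 5.1** Let $\mathcal S=\{0,e^1,\dots,e^n\}$. A subset that omits $e^j$ lies in the hyperplane $x_j=0$, so it is contained in axis-aligned ellipsoids of arbitrarily small volume. For every $\epsilon$, each core set of $\mathcal S$ therefore has at least $n$ points.

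## 6 Concluding Remarks

For any fixed volume factor greater than one, both an approximate MVAE and a core set of size $O(n)$ can be computed in nearly the time needed to read the input. Our results concern the unit-cost real-number model. We have not studied bit complexity or practical performance.

Three questions remain open. The first is whether a deterministic algorithm can achieve nearly linear time. The second is whether the dependence on $\epsilon$ can be separated from $m$, as in a bound of the form $\tilde O(mn+n^2/\sqrt\epsilon)$. The third is whether a core set of $(2+o(1))n$ points can be found as quickly.
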